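# Tight Bounds for Fictitious Play in Two-Player Potential Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Fictitious play (FP) converges to the set of Nash equilibria in every potential game. Panageas, Patris, Skoulakis and Cevher showed that it may need $2^{\Omega(n\log n)}$ rounds to reach an approximate equilibrium of a two-player identical payoff game with $n$ actions. We determine the worst-case number of rounds as a function of both $n$ and the accuracy $\epsilon$. For payoffs in $[0,1]$ it is
$$\min\Big\{e^{\Theta(1/\epsilon)},\ (1/\epsilon)^{2^{\Theta(n)}}\Big\}.$$
In particular, $O(\log(1/\epsilon))$ actions suffice to force $e^{\Omega(1/\epsilon)}$ rounds, and both orders are optimal. The lower bound holds for every tie-breaking rule, and with probability $9/10$ under uniformly random initialization. To prove it, we make FP run a binary counter. The upper bound follows from a covering lemma for the potential values of approximate equilibria.

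## 1 Introduction

Fictitious play goes back to Brown [3], who proposed it as a way of solving games by repeated play. The first actions are arbitrary. From then on, each player treats the frequencies of the opponent's past actions as a mixed strategy, called the *empirical strategy*, and best responds to it.

The process can cycle in general games. Its two classical guarantees are due to Robinson [14] and to Monderer and Shapley [12].

**Informal Theorem** [14, 12]. *If a game is two-player zero-sum or has a potential, then along every run of fictitious play the empirical strategies approach the set of Nash equilibria (NE).*

For potential games, Panageas, Patris, Skoulakis and Cevher [13] proved that convergence can be slow. They constructed an $n\times n$ identical payoff game in which FP needs
$$\Omega\Big(4^n\big((n/2-2)!\big)^4+\frac1{n\sqrt\epsilon}\Big)$$
rounds to reach an $\epsilon$-approximate NE. Once payoffs are scaled to $[0,1]$, their proof applies for $\epsilon=O(n^{-7})$. It uses one particular initial profile, which a uniformly random initialization selects with probability $1/n^2$. This leaves the true worst case open.

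> *Q: How many rounds can fictitious play need in a two-player potential game, as a function of the number of actions and the accuracy?*

**Our contributions.** We answer this question up to constants in the exponents.

**Theorem 1.1** (Main result, stated formally as Theorem 3.1). *In two-player potential games with $n$ actions per player and potential in $[0,1]$, the worst-case number of rounds until FP reaches an $\epsilon$-approximate NE is*
$$\min\Big\{e^{\Theta(1/\epsilon)},\ (1/\epsilon)^{2^{\Theta(n)}}\Big\}.$$
*The lower bound is attained by identical payoff games, under every tie-breaking rule, with probability at least $9/10$ over a uniformly random initial profile.*

At the accuracy $\epsilon=\Theta(n^{-7})$ of [13], this raises the lower bound from $e^{\Omega(n\log n)}$ to the optimal $e^{\Theta(n^7)}$. For fixed $n$, it shows that FP is polynomial in $1/\epsilon$, uniformly over games. The degree is $2^{\Theta(n)}$, whereas the lower bound of [13] has degree $1/2$.

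**Remark 1.2.** As in [13], the players update simultaneously. Tie-breaking plays no role in our construction because all best responses are unique. The probability $9/10$ is obtained by duplicating a start action. No lower bound can cover every initial profile, since FP may start at a pure NE.

**Related Work.** Besides [13], the closest work is that of Anagnostides, Panageas, Patris and Sandholm [2]. They extend the two-player bound $2^{\Omega(n\log n)}$ to follow the regularized leader. For FP with $N$ binary-action players, they prove a lower bound of $2^{\Omega(2^N)}$ at accuracy $2^{-N}$. This is also exponential in $1/\epsilon$, but it needs a growing number of players, and its argument tracks the pure profile currently played. Our bounds concern two players and their empirical strategies. The upper bound $\exp(O(1/\epsilon^2))$ in [2] is for lazy alternating no-regret dynamics and does not cover FP.

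Brandt, Fischer and Harrenstein [4] showed that FP can take exponentially long to play an equilibrium action. Swenson and Kar [15] proved fast asymptotic convergence of continuous-time FP in regular potential games. Lower bounds for zero-sum games appear in [8, 16, 1].

Several of our ingredients have precedents. A start action that removes all later ties is used by Wang [16] and by Abernethy, Lazarsfeld and Wibisono [1]. Chains of constraints with geometrically growing weights, including counters, produce long ascents in local search [10, 6]. Making two players simulate many by controlling the mass on blocks of actions is familiar from [7, 5]; see [9] for the related embedding of quadratic programs in symmetric identical payoff games. Our upper bound starts from the potential argument of [12], and our covering lemma is in the spirit of Yomdin's quantitative Sard theorem [17].

**Technical overview.** The spiral of [13] uses a new action at every strategy switch, so it has only $O(n)$ switches. We reuse actions. Our matrix is symmetric, and both players always choose the same action. The actions form $m+1$ blocks of constant size, and a concave penalty forces FP to visit each block with an almost fixed frequency. The blocks then behave like separate players on a path, and their interactions implement a binary counter. The counter makes about $2^m$ increments, each of which multiplies the elapsed time by a large factor.

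To obtain $e^{\Omega(1/\epsilon)}$, the regret must stay of order at least $2^{-m}$ throughout. We achieve this by making the interaction weights grow like $2^l$ along the path, losing only a constant factor over the whole path. For the upper bound, we show that the potential values of all profiles with Nash gap at most $\delta$ lie in $2^{O(n)}$ intervals of length $O(\delta)$. This limits how long the potential can increase slowly.

## 2 Preliminaries

### 2.1 Notation and Definitions

**Notation.** We write $\Delta_n$ for the probability simplex, $e_i$ for a standard basis vector and $\mathbf 1$ for the all-ones vector.

**Potential Games.** A two-player game has *potential* $A\in\mathbb R^{n\times n}$ if every unilateral deviation changes the deviator's payoff by the same amount as it changes $A$ [11]. Best responses and approximate equilibria depend only on $A$. We therefore work with *identical payoff games*, in which both players receive $x^\top Ay$.

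**Definition 2.1** ($\epsilon$-Nash equilibrium). The *regrets* of the two players at $(x,y)\in\Delta_n\times\Delta_n$ are $\max_i[Ay]_i-x^\top Ay$ and $\max_j[A^\top x]_j-x^\top Ay$. Their sum is the *Nash gap* $\operatorname{gap}(x,y)$. The profile is an *$\epsilon$-NE* if both regrets are at most $\epsilon$.

If $A$ is symmetric, both players have the same regret at $(x,x)$, denoted $\operatorname{reg}_A(x)$. For a vector $N\ge0$ with coordinate sum $t$,
$$t^2\operatorname{reg}_A(N/t)=\sum_cN_c\Big(\max_{c'}[AN]_{c'}-[AN]_c\Big).\tag{1}$$

### 2.2 Fictitious Play

**Definition 2.2** (Fictitious play). For a sequence of pure profiles $(i^{(t)},j^{(t)})_{t\ge1}$, let $\hat x^{(t)}=\frac1t\sum_{s\le t}e_{i^{(s)}}$ and $\hat y^{(t)}=\frac1t\sum_{s\le t}e_{j^{(s)}}$. It is an *FP sequence* if, for all $t\geq 1$,
$$i^{(t+1)}\in\arg\max_i[A\hat y^{(t)}]_i,\qquad j^{(t+1)}\in\arg\max_j[A^\top\hat x^{(t)}]_j.$$

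**Definition 2.3** (Hitting time). The *$\epsilon$-hitting time* of an FP sequence is the first $t$ at which $(\hat x^{(t)},\hat y^{(t)})$ is an $\epsilon$-NE.

## 3 Main Result

Section 3.1 constructs the payoff matrix. Section 3.2 derives the lower bound from four lemmas, and Section 3.3 proves the central one. The upper bound is proved in Section 4.

**Theorem 3.1.** *There is an absolute constant $c_0>0$ such that the following hold.*

1. *For all $n\ge1200$ and $0<\epsilon\le10^{-24}$, there is a symmetric matrix $A\in[0,1]^{n\times n}$ such that, for at least $9/10$ of the pure profiles, every FP sequence starting at that profile has $\epsilon$-hitting time at least*
$$\min\Big\{e^{c_0/\epsilon},\ (1/\epsilon)^{c_02^{n/400}}\Big\}.$$
2. *For all $n\geq1$, $0<\epsilon\le1$ and $A\in[0,1]^{n\times n}$, every FP sequence has $\epsilon$-hitting time at most*
$$\frac6\epsilon\cdot\min\Big\{e^{2/\epsilon},\ (4/\epsilon)^{38\cdot16^n}\Big\}.$$

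We have not tried to optimize the constants.

### 3.1 Construction and Analysis of the Payoff Matrix $A$

Fix integers $m\ge3$ and $\Lambda\ge1000$, and set
$$P=\Lambda^2,\qquad q=\frac45,\qquad \mu=\frac{2^{-m}}{4\cdot10^6P},\qquad t_0=10^5\cdot2^m.$$
For $0\le l\le m$, let
$$w_l=\frac{q^{m-l}}{20},\qquad p_l=q^l+q^{m-l},\qquad\gamma_l=2^lp_l.$$
Let $r_0=1$ and $W_0=\gamma_0$. For $l\ge1$, let $r_l=2$ and $W_l=r_{l-1}W_{l-1}+\gamma_l$. Throughout, terms that refer to a block outside $\{0,\dots,m\}$ are omitted.

**Definition 3.2** (Core matrix). For $0\le l<m$, *block* $l$ consists of the actions $(l,a)$ with *state* $a\in\mathbb Z_9$. Block $m$ has the single action $(m,0)$. These actions and one *idle action* $\circ$ are the *core actions*. The *neighbors* of block $l$ are its *parent* $l+1$ and its *child* $l-1$.

For $l<m$, the *digit* of a state $a$ of block $l$ and a state $s$ of its parent is the integer $d\in\{-3,\dots,5\}$ congruent to $a-r_ls$ modulo $9$. The two states *conflict* if $d\notin[0,r_l]$. Put
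$$B_l(a,s)=f_l(d),\qquad f_l(d)=W_l\,d-P2^l\operatorname{dist}(d,[0,r_l]).$$
Let $E$ be the symmetric matrix with
$$E_{(l,a),(l+1,s)}=\frac{\mu B_l(a,s)}{w_lw_{l+1}}$$
and with zeros at all pairs of actions that do not lie in adjacent blocks. Let $v_l$ be the indicator vector of block $l$ minus $w_l\mathbf 1$. The *core matrix* is
$$G=E-\sum_{l=0}^mv_lv_l^\top.$$

To see the counter, suppose each block is in a single state and there are no conflicts. Increasing the state of block $l$ adds $1$ to its digit with the parent and subtracts $r_{l-1}$ from its digit with the child. This is a carry. If it creates no conflict, it increases $\sum_jB_j$ by exactly $\gamma_l$.

**Observation 3.3** (Structural properties).

- (a) $\sum_lw_l\le1/4$ and $w_l\le\min\{1,p_l\}/20$. Also $w_{l-1}+w_{l+1}\le2.05w_l$ and $p_{l-1}+p_{l+1}\le2.05p_l$.
- (b) $r_{l-1}W_{l-1}\le W_l\le10\cdot2^l$, $\ \gamma_l\ge1$, and $\gamma_lp_l\ge1$.
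- (c) The increment $f_l(d+1)-f_l(d)$ is at least $W_l$ for $d<r_l$, and at most $W_l$ for $d\ge0$.
- (d) $|B_l|\le5P2^l$. Entries of $E$ in a row of block $l$ have absolute value at most $w_l/100$. Entries of $G$ lie in $[-2,2]$.

*Proof.* Part (a) uses $\sum_{j\ge0}q^j=5$ and $q+1/q=2.05$. Part (b) uses $W_l\le2^l\sum_jp_j$ and $2q^2>1$. Part (c) is immediate.

For (d), we have $|B_l|\le(50+4P)2^l$. Since $q^3>1/2$, we also have $2^{l-m}\le8000w_l^3$. The entries of $E$ between blocks $l$ and $l+1$ are thus at most $5P\mu2^l/w_l^2\le w_l/100$ in absolute value. Finally, each entry of $\sum_lv_lv_l^\top$ is an inner product of two vectors of the form $e_l-w$ or $-w$, and these have squared norm at most $17/16$. ∎

Let $N\ge0$ be a vector on the core actions with coordinate sum $t$. The *mass* of state $a$ in block $l$ is $Z_{l,a}=N_{(l,a)}/w_l$. Write $N_l=\sum_aN_{(l,a)}$ and $Z_l=N_l/w_l$. The definition of $G$ gives
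$$[GN]_{(l,a)}-[GN]_\circ=w_lt-N_l+[EN]_{(l,a)},\qquad[EN]_{(l,a)}=\frac{\mu}{w_l}U_l(a),\tag{2}$$
where
$$U_l(a)=\sum_sB_l(a,s)Z_{l+1,s}+\sum_sB_{l-1}(s,a)Z_{l-1,s}.$$
A best response that lies in block $l$ therefore maximizes $U_l$.

Let $X_l(a)$ be the total mass of the neighbors' states that conflict with state $a$ of block $l$. Suppose $Z_j\le1.005t$ for all $j$. Then the linear terms of $f_l$ and $f_{l-1}$ contribute at most $80\cdot2^lt$ to $U_l(a)$ in absolute value. Each unit of conflicting mass incurs a penalty between $P2^{l-1}$ and $4P2^l$. Hence
$$-80t-4PX_l(a)\ \le\ 2^{-l}U_l(a)\ \le\ 80t-\tfrac P2X_l(a).\tag{3}$$

We now add the actions that initialize the counter. Let $z$ be the distribution with weight $w_l$ on $(l,0)$ for every $l$ and the remaining weight on $\circ$. Put $g=Gz$ and $g^\star=\max_cg_c$. Let $\nu$ be a common denominator of the entries of $G$ and $g$. Choose distinct numbers $\xi_c\in(0,1/(2t_0\nu))$, one for each core action $c$.

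**Definition 3.4** (Payoff matrix). Given $n\ge9m+4$, add to the core an action $\sigma$ and $n-9m-3$ identical *start actions*, each denoted $\alpha$. Let $\tilde A$ be the symmetric matrix that equals $G$ on the core and satisfies, for core actions $c$,
$$\tilde A_{\sigma c}=g_c-4,\qquad\tilde A_{\sigma\sigma}=g^\star-4-\frac1{t_0},$$
$$\tilde A_{\alpha c}=-9+\xi_c,\qquad\tilde A_{\alpha\sigma}=-8-\frac1{2t_0},\qquad\tilde A_{\alpha\alpha}=-9.$$
Its entries lie in $[-9,2]$. Define $A_{ij}=(\tilde A_{ij}+9)/11\in[0,1]$.

The matrices $A$ and $\tilde A$ have the same FP sequences.

### 3.2 Lower Bound for Fictitious Play with Matrix $A$

A *core run* is a sequence $(N^{(t)})_{t\ge t_0}$ with $N^{(t_0)}=t_0z$ and $N^{(t+1)}=N^{(t)}+e_c$, where $c$ maximizes $[GN^{(t)}]_c$. We call $c$ the *move at time $t$*. Quantities "at time $t$" are computed from $N^{(t)}$, before this move.

The first lemma reduces FP to a core run. The second shows that block $l$ is visited with frequency close to $w_l$. They are proved in Appendices A and B.

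**Lemma 3.5** (Start). *Suppose both players begin with start actions. Then in every later round they have the same unique best response. They play $\sigma$ for $t_0$ rounds and then make the moves of a core run. After round $t+1$, each player's regret in $\tilde A$ is at least $1/(2(t+1))$. If $t\ge2t_0$, it is also at least $\frac12\operatorname{reg}_G(N^{(t)}/t)$.*

**Lemma 3.6** (Balanced blocks). *In a core run, $|Z_l-t|\le w_lt/10\le t/200$ for all $l$ and all times $t$.*

In particular, (3) always applies. For $l<m$, let $D_l(t)$ be the value of $W_lZ_{l+1}-r_{l-1}W_{l-1}Z_{l-1}$ at time $t$. Lemma 3.6 and Observation 3.3 give
$$|D_l(t)-\gamma_lt|\le\frac{W_l(w_{l-1}+w_{l+1})t}{10}\le2.05\cdot2^lw_lt\le\frac{\gamma_lt}9.\tag{4}$$

To follow the counter, we give each block an integer *pointer* $k_l$, initially $0$, and put $d_l=k_l-r_lk_{l+1}$. Integers are read modulo $9$ when used as states. A block $l<m$ is *enabled* if
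$$d_l<r_l\qquad\text{and}\qquad\big(l=0\ \text{ or }\ d_{l-1}=r_{l-1}\big).$$
If block $l$ is enabled and the move at time $t$ is $(l,k_l+1)$, we say that it *advances at time $t$*, and we increase $k_l$ by one. Pointers change in no other way. Thus $k_m=0$ and $0\le d_l\le r_l$ at all times, so the pointers of adjacent blocks never conflict.

**Lemma 3.7** (Strategy switches). *Let the move at time $t$ of a core run be $(l,a)$, and let $k=k_l$. Then one of the following holds:*

- *(i) $a=k$;*
- *(ii) $a=k-1$, and block $l$ advanced at some time in $(t/2,t)$;*
- *(iii) $a=k+1$, block $l$ is enabled, and no neighbor advanced at a time in $(t/\Lambda,t)$.*

*Moreover, the times of consecutive advances of a block differ by a factor of at least $\Lambda^2$. Finally, at every time $t$ and for every $l<m$,*
$$U_l(k_l)-U_l(b)\ge 2^lPt/8\qquad\text{for all states }b\notin\{k_l-1,k_l,k_l+1\}.\tag{5}$$

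The counter is therefore slow. The next lemma, proved in Appendix C, keeps the regret large until the counter is nearly full.

**Lemma 3.8** (No early equilibrium). *If $k_0\le2^m-3$ at time $t$ of a core run, then $\operatorname{reg}_G(N^{(t)}/t)\ge\mu/(400P)$.*

**Corollary 3.9.** *If both players begin with start actions, then each player's regret in $A$ exceeds $10^{-11}2^{-m}\Lambda^{-4}$ after every round $T\le\Lambda^{2^m}$.*

*Proof.* Put $t=T-1$. If $t<2t_0$, then Lemma 3.5 gives regret at least $1/(44t_0)$ in $A$, which suffices.

Let $t\ge2t_0$. If $k_0\ge2^m-2$, then Lemma 3.7 gives $t>\Lambda^{2(2^m-3)}\ge\Lambda^{2^m}$, a contradiction. So Lemma 3.8 applies, and by Lemma 3.5 the regret in $A$ is at least
$$\frac1{22}\cdot\frac{\mu}{400P}=\frac{2^{-m}\Lambda^{-4}}{3.52\cdot10^{10}}.\qquad∎$$

*Proof of Theorem 3.1, part 1.* Let $L=\lfloor n/200\rfloor\ge6$ and $K=10^{-23}/\epsilon\ge10$.

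- If $2^L\ge K$, take $m=\lfloor\log_2K\rfloor$ and $\Lambda=1000$. Then $\Lambda^{2^m}\ge e^{K/2}$.
- Otherwise take $m=\lfloor L/2\rfloor$ and $\Lambda=\lfloor1000K^{1/8}\rfloor$. Then $2^{n/400-1}\le2^m\le\sqrt K$ and $\Lambda\ge(1/\epsilon)^{1/8}$.

In both cases $3\le m\le L$ and $10^{-11}2^{-m}\Lambda^{-4}\ge10^{-23}/K=\epsilon$. Corollary 3.9 gives the claimed bound whenever both players begin with start actions. The other actions number $9m+3\le10m\le n/20$. Hence the bound holds for a fraction at least $(19/20)^2>9/10$ of the initial profiles. ∎

### 3.3 Strategy Switches and Proof of Lemma 3.7

We argue by induction on time. We first record what the induction hypothesis says about the accumulated masses. Write $\tau_j$ for the time of the last advance of block $j$ before time $t$, if there is one.

**Proposition 3.10.** *Suppose every move before time $t$ satisfies (i), (ii) or (iii). Then the following hold at time $t$.*

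- *(a) Past advance times of adjacent blocks differ by a factor of at least $\Lambda$. Those of a single block differ by a factor of at least $\Lambda^2$.*
- *(b) If block $j$ has never advanced, all its mass is on $0$. If it advanced to the value $k'$ at time $\tau$, its mass outside the states $k',\dots,k_j$ is at most $3\tau$.*
- *(c) The mass of block $j$ outside $\{k_j-1,k_j\}$ is at most $3t/\Lambda^2$. If it has advanced, its mass on $k_j-1$ is at least $\tau_j/2$.*
- *(d) $X_l(k_l)\le6t/\Lambda$ for every $l$.*

*Proof.* (a) The first claim follows from (iii). For the second, note that an advance disables a block: it leaves $d_{l-1}=0$ if $l\ge1$, and $d_0=r_0$ if $l=0$. A neighbor must therefore advance between two advances of the same block.

(b) The first claim is immediate. From time $2\tau$ on, (i)–(iii) allow block $j$ to use only the states $k',\dots,k_j$. The mass accumulated before then is at most $1.005\cdot2\tau$, by Lemma 3.6.

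(c) If $k_j\le1$, no state outside $\{k_j-1,k_j\}$ has been used. Otherwise apply (b) with $k'=k_j-1$, a value reached no later than time $t/\Lambda^2$. For the second claim, apply (a) and (b) at time $\tau_j$, when the pointer was $k_j-1$. The mass on that state was then at least $0.995\tau_j-3\tau_j/\Lambda^2\geq\tau_j/2$, and masses never decrease.

(d) Let $j$ be a neighbor of $l$. If $j$ has never advanced, it contributes nothing. If the most recent advance among the two blocks was made by $j$, then both pointer values $k_j-1$ and $k_j$ have coexisted with $k_l$. Neither conflicts with $k_l$, so $j$ contributes at most $3t/\Lambda^2$ by (c). Otherwise $\tau_j\le\tau_l/\Lambda\le t/\Lambda$, and $j$ contributes at most $3t/\Lambda$ by (b). ∎

*Proof of Lemma 3.7.* Assume the hypothesis of Proposition 3.10, which is vacuous at $t=t_0$. Moves in block $m$ satisfy (i), so fix $l<m$ and put $k=k_l$. By (3) and Proposition 3.10(d),
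$$X_l(b)\ge\frac t2\quad\Longrightarrow\quad2^{-l}\big(U_l(k)-U_l(b)\big)\ge\Big(\frac P4-\frac{24P}\Lambda-160\Big)t\ge\frac{Pt}8.\tag{6}$$
We show that a state $b$ not permitted by (i)–(iii) does not maximize $U_l$.

**Case 1: $b=k+i$ with $2\le|i|\le4$.** If $|i|>r_l$, no state of the parent is free of conflict with both $k$ and $b$, because the two digits differ by $i$ modulo $9$. Otherwise $l\ge1$ and $|i|=2$. The same then holds for the child, because its two digits differ by $\pm2r_{l-1}$ modulo $9$. In either case $X_l(b)\ge0.995t-X_l(k)\ge t/2$, and (6) applies. This also proves (5).

**Case 2: $b=k+1$ and block $l$ is not enabled.** If $d_l=r_l$, the digits of $b$ with the parent's states $k_{l+1}$ and $k_{l+1}-1$ are $r_l+1$ and $2r_l+1$. If $l\geq1$ and $d_{l-1}<r_{l-1}$, its digits with the child's states $k_{l-1}$ and $k_{l-1}-1$ lie in $[-3,-1]$. All of these are conflicts. Proposition 3.10(c) gives $X_l(b)\ge t/2$, and (6) applies.

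**Case 3: $b=k+1$, block $l$ is enabled, and $\tau_j>t/\Lambda$ for a neighbor $j$.** By Proposition 3.10(a), block $l$ has not advanced since $\tau_j$. Hence state $k_j-1$ of block $j$ does not conflict with $k$. It does conflict with $k+1$: the digit is $d_l+r_l+1$ if $j$ is the parent, and $-1$ if $j$ is the child. Its mass is at least $t/(2\Lambda)$.

Against the two most recent pointer values of either neighbor, $k+1$ incurs at least the penalty that $k$ does. Indeed, the only one of these that can conflict with $k$ is $k_{l+1}-1$, and there the digit rises from $d_l+r_l$ to $d_l+r_l+1\le4$. All other states of the neighbors have total mass at most $6t/\Lambda^2$. Bounding the linear terms as in (3), we obtain
$$2^{-l}\big(U_l(k)-U_l(k+1)\big)\ge\frac P2\cdot\frac t{2\Lambda}-4P\cdot\frac{6t}{\Lambda^2}-160t=\Big(\frac\Lambda4-184\Big)t>0.$$

**Case 4: $b=k-1$ and block $l$ did not advance in $(t/2,t)$.** If it has never advanced, then $k=0$, and $d_l\geq0$ forces $k_{l+1}=0$. All the parent's mass then conflicts with $b$, and (6) applies.

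Otherwise let $\tau=\tau_l\le t/2$. The move at time $\tau$ was $(l,k)$, so $U_l(k)\ge U_l(k-1)$ at that time.

We claim that no move of a neighbor $j$ at a time $t'\in(\tau,t)$ conflicts with $k$. A move of type (i) or (iii) uses a pointer value that coexists with $k$. A move of type (ii) follows an advance of $j$ at a time later than $t'/2>\tau/\Lambda$. By Proposition 3.10(a), that advance came after $\tau$. So the previous pointer value of $j$ also coexisted with $k$, which proves the claim.

By Observation 3.3(c), each unit of parent mass added since $\tau$ raises $U_l(k)-U_l(k-1)$ by at least $W_l$. Each unit of child mass lowers it by at most $r_{l-1}W_{l-1}$. At time $t$, (4) therefore gives
$$U_l(k)-U_l(k-1)\ge D_l(t)-D_l(\tau)\ge\frac{\gamma_l(8t-10\tau)}9>0.$$

This completes the induction. The claim about consecutive advances is Proposition 3.10(a). ∎

## 4 Upper Bound

The potential grows slowly only where the Nash gap is small. The next lemma, proved in Appendix D, shows that few potential values allow this.

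**Lemma 4.1** (Covering). *For every $A\in[0,1]^{n\times n}$ and $\delta>0$, the set $\{x^\top Ay:\operatorname{gap}(x,y)\le\delta\}$ is covered by at most $2\cdot16^n$ intervals of length $3\delta$.*

*Proof of Theorem 3.1, part 2.* Let $\Phi_t$ and $\operatorname{gap}_t$ be the potential and the Nash gap of $(\hat x^{(t)},\hat y^{(t)})$. With $i=i^{(t+1)}$ and $j=j^{(t+1)}$, bilinearity gives, as in [12],
$$\Phi_{t+1}-\Phi_t=\frac{\operatorname{gap}_t}{t+1}+\frac{(e_i-\hat x^{(t)})^\top A(e_j-\hat y^{(t)})}{(t+1)^2}\ge\frac{\operatorname{gap}_t}{t+1}-\frac2{(t+1)^2}.$$
Let $t_1=\lceil4/\epsilon\rceil$. Suppose that $T>t_1$ and that no round before $T$ gives an $\epsilon$-NE. For $t_1\le t<T$ we have $\operatorname{gap}_t>\epsilon$, and hence
$$\Phi_{t+1}-\Phi_t\ge\frac{\operatorname{gap}_t}{2(t+1)}>0.\tag{7}$$
Put $H=\sum_{t=t_1}^{T-1}\frac1{t+1}$, so that $T\le(t_1+1)e^H\le6e^H/\epsilon$. Summing (7) gives $H\le2/\epsilon$, which is the first bound.

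For the second bound, each of these rounds has $\operatorname{gap}_t\in(\delta/2,\delta]$ for some $\delta\in\{2,1,\frac12,\dots\}$ with $\delta>\epsilon$. There are at most $\log_2(4/\epsilon)$ such scales. Group the rounds by $\delta$ and by an interval from Lemma 4.1 that contains $\Phi_t$.

Since $\Phi_t$ is increasing, the increments $\Phi_{t+1}-\Phi_t$ over all rounds of a group except its last sum to at most $3\delta$. By (7), each is at least $\delta/(4(t+1))$. A group therefore contributes at most $12+1$ to $H$. Thus
$$H\le26\cdot16^n\log_2(4/\epsilon)\le38\cdot16^n\ln(4/\epsilon).\qquad∎$$

## 5 Conclusion

In two-player potential games, fictitious play needs $e^{\Theta(1/\epsilon)}$ rounds in the worst case, and $\Theta(\log(1/\epsilon))$ actions are necessary and sufficient for this to happen. With a fixed number $n$ of actions, the worst case is polynomial in $1/\epsilon$ with degree $2^{\Theta(n)}$. We have not determined the constants in these exponents. Our construction also relies on the two players moving in lockstep, so it gives no lower bound for alternating updates.

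## Appendix A. Proof of Lemma 3.5

The start actions are identical, so we treat them as one action. We argue by induction on the round. Let $R$ be the players' common vector of cumulative payoffs in $\tilde A$ after round $t+1$.

**The start action.** The first round contributes at least $1/2$ to $R_\sigma-R_\alpha$. Against every action other than $\alpha$, the action $\sigma$ earns at least $-7$ and $\alpha$ earns at most $-8$. Hence $R_\sigma-R_\alpha\ge(t+1)/2$, and $\alpha$ is not played again. Since it was played once, (1) gives regret at least $1/(2(t+1))$.

**The action $\sigma$.** For $t<t_0$, the history consists of $\alpha$ and $t$ plays of $\sigma$. For every core action $c$,
$$R_\sigma-R_c=1-\frac{t+1/2}{t_0}+t(g^\star-g_c)-\xi_c>0.$$
So $\sigma$ is the unique best response.

**The core.** For $t\ge t_0$, let $M$ count the $t-t_0$ core actions played so far, and put $N=t_0z+M$. After adding the constant $9+4t_0$ to all coordinates of $R$, we have
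$$R_c=[GN]_c+\xi_c,\qquad R_\sigma=t_0g^\star+g^\top M-4(t-t_0)-\frac1{2t_0}.$$
The entries of $G$ and $g$ lie in $[-2,2]$. A core action with $g_c=g^\star$ therefore has $R_c\ge t_0g^\star-2(t-t_0)>R_\sigma$.

The numbers $[GN]_c=t_0g_c+[GM]_c$ are multiples of $1/\nu$, and the $\xi_c$ are distinct elements of $(0,1/\nu)$. So $R$ has a unique maximizer, which is a core action maximizing $GN$. Play thus follows a core run with $N^{(t)}=N$.

**The regret.** For $t\ge2t_0$,
$$\sum_cz_cR_c\ge t_0g^\top z+g^\top M\ge t_0g^\star-4t_0+g^\top M\ge R_\sigma.$$
Let $R^\star$ be the largest coordinate of $R$. By (1), the regret multiplied by $(t+1)^2$ equals
$$(R^\star-R_\alpha)+t_0(R^\star-R_\sigma)+\sum_cM_c(R^\star-R_c)\ \ge\ \frac{t+1}2+\sum_cN_c(R^\star-R_c).$$
Since $0<\xi_c<1/2$, the last sum is at least $t^2\operatorname{reg}_G(N/t)-t/2$. The claim follows from $t^2/(t+1)^2\ge1/2$. ∎

## Appendix B. Proof of Lemma 3.6

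Let $S_l=\max_a[GN]_{(l,a)}-[GN]_\circ$. A move can lie in block $l$ only if $S_l\ge0$.

**Upper bound on $N_l$.** Observation 3.3(d) gives $|[EN]_{(l,a)}|\le w_lt/100$. Apply (2) at the last move in block $l$, or use the initial value if there was no such move. This gives $N_l\le1.01w_lt+1\le2w_lt$ at all times. Only the neighbors of $l$ contribute to $[EN]_{(l,a)}$, so the estimate improves to
$$|[EN]_{(l,a)}|\le\frac{w_l}{100}\cdot2(w_{l-1}+w_{l+1})t\le\beta_l(t),\qquad\text{where }\beta_l(t)=\frac{w_l^2t}{20}.$$
Note that $\beta_l(t)\ge\beta_0(t_0)=12.5\cdot1.28^m\ge m+2$. Repeating the argument with the improved estimate yields $N_l\le w_lt+\beta_l(t)+1\le w_lt+2\beta_l(t)$.

**Lower bound on $N_l$.** We claim that $V=\sum_l\max\{S_l,0\}$ never exceeds $\beta_0(t_0)$.

At time $t_0$, every block has mass exactly $t_0$, all of it on state $0$. Hence $U_l(0)=0$ for all $l$. For $1\le l<m$, the states $1$ and $2$ conflict with the child's state $0$, and the other nonzero states conflict with the parent's state $0$. By (3), they all have $U_l<0$. So $S_l=0$ for $l\ge1$, while $S_0\le\beta_0(t_0)$. The claim therefore holds initially.

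By (2) and Observation 3.3(d), a move changes $S_l$ by at most $2w_l$ if it lies outside block $l$, and by at most $2w_l-1$ if it lies inside. Also $\sum_l2w_l\le1/2$. If $\max_lS_l\ge1$, the move lies in a block attaining the maximum, and $V$ decreases. Otherwise $V\le m+1$ before the move, and $V\le m+2\le\beta_0(t_0)$ after it. This proves the claim.

Now (2) gives $N_l\ge w_lt-\beta_l(t)-V\ge w_lt-2\beta_l(t)$. Dividing both bounds by $w_l$ gives $|Z_l-t|\le w_lt/10$. ∎

## Appendix C. Proof of Lemma 3.8

Define
$$\Gamma=\frac1{t^2}\sum_{l<m}\sum_aZ_{l,a}\Big(\max_bU_l(b)-U_l(a)\Big).$$
By (1) and (2), $\operatorname{reg}_G(N^{(t)}/t)\ge\mu\Gamma$. Suppose for a contradiction that $\Gamma<1/(400P)$. Put $\theta_j=p_j/(200P)$.

**Step 1: the lowest significant state of each block.** Let $j<m$. By (5), the mass of block $j$ outside $\{k_j-1,k_j,k_j+1\}$ is at most $8\Gamma t/(2^jP)$. This is at most $\theta_jt$, because $\gamma_j\ge1$.

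Let $a_j$ be the smallest of the integers $k_j-1,k_j,k_j+1$ whose state has mass at least $\theta_jt$. It exists because $Z_j\ge0.995t>4\theta_jt$. Put $a_m=0$. Call the states given by the integers in $[a_j,k_j+1]$ *regular*. The irregular states of block $j$ have total mass at most $3\theta_jt$.

**Step 2: locating a carry.** Let $d'_j=a_j-r_ja_{j+1}$. If $d'_j\ge r_j$ for all $j<m$, then $a_j\ge r_j(a_{j+1}+1)$ for all $j<m$. This gives $a_1\ge2^m-2$ and $a_0\ge2^m-1$, contradicting $a_0\le k_0+1\le2^m-2$. So there is a smallest $l<m$ with $d'_l<r_l$. If $l\ge1$, then $d'_{l-1}\ge r_{l-1}$.

**Step 3: the carry is profitable.** For a regular state $s$ of the parent, viewed as an integer,
$$-3\le d_l-1-r_l\le a_l-r_ls\le d'_l<r_l.$$
For a regular state $s$ of the child,
$$r_{l-1}\le d'_{l-1}\le s-r_{l-1}a_l\le d_{l-1}+1+r_{l-1}\le5.$$
These integers lie in $\{-3,\dots,5\}$, and they remain there when $a_l$ is replaced by $a_l+1$. They are therefore the actual digits. For regular $s$, Observation 3.3(c) gives
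$$B_l(a_l+1,s)-B_l(a_l,s)\ge W_l,\qquad B_{l-1}(s,a_l+1)-B_{l-1}(s,a_l)\ge-r_{l-1}W_{l-1}.$$
For irregular $s$, these inequalities fail by at most $11P2^l$, by Observation 3.3(b) and (d). The irregular mass of the two neighbors is at most $3(\theta_{l-1}+\theta_{l+1})t\le7\theta_lt$. Using (4), we get
$$U_l(a_l+1)-U_l(a_l)\ge D_l(t)-77P2^l\theta_lt\ge\Big(\frac89-\frac{77}{200}\Big)\gamma_lt\ge\frac{\gamma_lt}2.$$
State $a_l$ has mass at least $\theta_lt$, so
$$\Gamma\ge\frac{\theta_l\gamma_l}2=\frac{\gamma_lp_l}{400P}\ge\frac1{400P}.$$
This is the desired contradiction. ∎

## Appendix D. Proof of Lemma 4.1

Consider the polyhedron
$$Q=\{(x,y,u,v):\ x,y\in\Delta_n,\ Ay\le u\mathbf 1,\ A^\top x\le v\mathbf 1\},$$
which is defined by two equations and $4n$ inequalities. For $\pi=(x,y,u,v)$, put
$$h(\pi)=u+v,\qquad F(\pi)=u+v-2x^\top Ay.$$
Since $u,v\ge0$ on $Q$, every slice $Q\cap\{h=s\}$ is compact. Let $J$ be the set of $s$ whose slice contains a point with $F\le\delta$. We show that $J$ is covered by $2\cdot16^n$ intervals of length $4\delta$.

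**Step 1: few intervals.** Let $I$ be a subset of the $4n$ inequalities. Let $L_I$ be the linear space of directions that preserve $\mathbf 1^\top x$, $\mathbf 1^\top y$, $h$, and the slack of every inequality in $I$. Define
$$C_I=\{\pi\in Q:\ \text{all inequalities in }I\text{ are tight at }\pi,\ \ \nabla F(\pi)\perp L_I\}.$$
This set is convex because $\nabla F$ is affine. A minimizer of $F$ on a slice belongs to $C_I$, where $I$ is its set of tight inequalities.

If $\pi,\pi'\in C_I$ have the same value of $h$, then $\pi-\pi'\in L_I$. Since $F$ is quadratic,
$$F(\pi)-F(\pi')=\tfrac12\big(\nabla F(\pi)+\nabla F(\pi')\big)^\top(\pi-\pi')=0.$$
So $F=\psi_I\circ h$ on $C_I$, for a function $\psi_I$ on the interval $h(C_I)$. Restricting $F$ to segments of $C_I$ shows that $\psi_I$ is a polynomial of degree at most two. The set $\{s\in h(C_I):\psi_I(s)\le\delta\}$ is thus a union of at most two intervals. Over the $16^n$ choices of $I$, these intervals cover $J$.

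**Step 2: short intervals.** Let $s\le s'$ lie in one of these intervals. Choose points $\pi=(x,y,u,v)$ and $\pi'=(x',y',u',v')$ of $C_I$ with $h(\pi)=s$ and $h(\pi')=s'$. Their midpoint $\bar\pi$ lies in $C_I$, and $h(\bar\pi)$ lies in the same interval, so $F(\bar\pi)\le\delta$. The constraints of $Q$ give
$$x^\top Ay\le\frac s2,\qquad x'^\top Ay'\le\frac{s'}2,\qquad x'^\top Ay+x^\top Ay'\le u+v=s.$$
Therefore
$$\delta\ge F(\bar\pi)\ge\frac{s+s'}2-\frac12\Big(\frac s2+\frac{s'}2+s\Big)=\frac{s'-s}4.$$

**Step 3: back to the potential.** Suppose $\operatorname{gap}(x,y)\le\delta$. Take $u=\max_i[Ay]_i$ and $v=\max_j[A^\top x]_j$. Then $s=u+v$ belongs to $J$, and $x^\top Ay\in[(s-\delta)/2,\,s/2]$. Each interval of length $4\delta$ for $s$ thus gives an interval of length at most $3\delta$ for $x^\top Ay$. ∎
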